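# A short proof of asymptotic normality of principal components for mixtures with varying concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract** Sugakova and Maiboroda established asymptotic normality of estimators for the principal component (PC) directions and eigenvalues of subpopulations in a mixture with varying concentrations. A short self-contained proof is given under their assumptions: finite fourth moments, simple eigenvalues, nondegenerate limit behavior of the concentrations, and a rate condition in the rule for the eigenvector signs. The first-order approximations are substituted into the eigenvalue equation and identified by counting. No differentiability of eigenvectors, eigenvalue perturbation inequality or central limit theorem for triangular arrays is used. A sign in the published joint limit of eigenvalues and eigenvectors is corrected.

**Keywords** Mixture with varying concentrations, principal components, asymptotic normality, approximate eigenvector, characteristic function

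**2010 MSC** 62H25, 62G20

## 1 Introduction

Principal components describe a multivariate distribution through the eigenvalues and eigenvectors of its covariance matrix. For homogeneous Gaussian samples their asymptotic theory is developed in [1]. In a mixture with varying concentrations (MVC) each subject comes from one of several subpopulations, with known probabilities that depend on the subject. Sugakova and Maiboroda [10, Theorem 3] showed that the PC parameters of each subpopulation have asymptotically normal estimators, provided that fourth moments are finite, the eigenvalues are simple and the concentrations behave regularly.

Their proof has two parts. The weighted covariance matrices are shown to be asymptotically normal, with a bound on the weights taken from [8] and a Lindeberg argument referred to [7]. Then differentiable branches of the eigenvalues and eigenvectors are introduced, and their derivatives are taken from [6].

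Other routes are known for both parts. The limit theorem for weighted moments in [2] uses Lyapunov's condition, so here it would need moments of order $4+\delta$. The perturbation formulas are derived in [4] from the implicit function theorem and, alternatively, from the residue theorem. Eigenvalues are treated in [3] by Wielandt's inequality. The closest elementary argument is that of Johnstone and Yang [5, Lemma 13], adapted from work of D. Paul. It locates the perturbed eigenvalue by Weyl's inequality, derives a preliminary first-order bound for the eigenvector, and then refines it to a quadratic one.

In this paper the theorem is proved by means of two observations.

- The expected first-order formulas solve the eigenvalue equation up to a quadratic error. They therefore locate $d$ different eigenvalues of a $d\times d$ matrix, which is its whole spectrum. A single estimate then gives the eigenvalues, their order and the eigenvectors.
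- The characteristic function of each observation is a convex combination of the same finitely many functions. So the usual proof of the i.i.d. central limit theorem applies, without truncation.

Beyond calculus, only the spectral theorem for symmetric matrices, Lévy's continuity theorem and Slutsky's lemma are needed.

The ingredients are classical. The trial vectors come from Rayleigh–Schrödinger perturbation theory. Justifying an approximate eigenpair by its residual is standard in numerical analysis [9] and is known in spectral theory as the quasimode method. The linearization of the covariance estimator and the idea behind the treatment of signs are those of [10]. The contribution here is the short complete argument, together with a sign correction that matters when eigenvalues and eigenvectors are considered jointly.

Section 2 contains the matrix lemma, and Section 3 describes the model. Covariance estimators are considered in Section 4, and the main theorem is proved in Section 5. Section 6 discusses the scope of the method. An example concerning the sign is given in the Appendix.

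## 2 Principal components of a perturbed matrix

Below $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, $\mathbf I$ is the unit matrix and $\mathbf A^+$ is the Moore–Penrose inverse of $\mathbf A$.

Let $\mathbf C$ be a real symmetric matrix with eigenvalues $\lambda_1>\dots>\lambda_d$ and orthonormal eigenvectors $\mathbf v_1,\dots,\mathbf v_d$. Put

$$
\mathbf R_l=(\lambda_l\mathbf I-\mathbf C)^+=\sum_{i\ne l}\frac{\mathbf v_i\mathbf v_i^T}{\lambda_l-\lambda_i}.
$$

**Lemma 1.** Let $\mathbf H$ be real symmetric and $h=\|\mathbf H\|$. Let $\tilde\lambda_1\ge\dots\ge\tilde\lambda_d$ be the eigenvalues of $\mathbf C+\mathbf H$, with orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_d$. If $h$ is small enough, then there are signs $s_l=\pm1$ such that, for $l=1,\dots,d$,

$$
\tilde\lambda_l=\lambda_l+\mathbf v_l^T\mathbf H\mathbf v_l+O(h^2),\qquad
s_l\mathbf u_l=\mathbf v_l+\mathbf R_l\mathbf H\mathbf v_l+O(h^2). \tag{1}
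$$

The threshold for $h$ and the constants in $O(\cdot)$ depend only on $\mathbf C$.

**Proof.** Put $t_l=\mathbf v_l^T\mathbf H\mathbf v_l$ and $\mathbf y_l=\mathbf R_l\mathbf H\mathbf v_l$. Both are $O(h)$. Consider the trial pair

$$
\theta_l=\lambda_l+t_l,\qquad \mathbf x_l=\mathbf v_l+\mathbf y_l.
$$

Since $(\lambda_l\mathbf I-\mathbf C)\mathbf y_l=\mathbf H\mathbf v_l-t_l\mathbf v_l$, we have

$$
(\mathbf C+\mathbf H-\theta_l\mathbf I)\mathbf x_l=(\mathbf H-t_l\mathbf I)\mathbf y_l=O(h^2).
$$

Also $|\mathbf x_l|^2=1+|\mathbf y_l|^2$, because $\mathbf y_l\perp\mathbf v_l$. Writing $\mathbf x_l=\sum_i a_{il}\mathbf u_i$, we obtain

$$
\sum_{i=1}^d(\tilde\lambda_i-\theta_l)^2a_{il}^2=O(h^4),\qquad \sum_{i=1}^d a_{il}^2=1+O(h^2). \tag{2}
$$

So each $\theta_l$ lies within $O(h^2)$ of some eigenvalue of $\mathbf C+\mathbf H$. For small $h$ we have $\theta_1>\dots>\theta_d$, with gaps bounded away from zero. Hence the $d$ eigenvalues just found are different and decrease with $l$. There are no others, so $\tilde\lambda_l=\theta_l+O(h^2)$.

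It follows that $|\tilde\lambda_i-\theta_l|$ is bounded away from zero for $i\ne l$. The first relation in (2) gives $a_{il}=O(h^2)$ for these $i$, and the second then gives $|a_{ll}|=1+O(h^2)$. Thus $\mathbf x_l=s_l\mathbf u_l+O(h^2)$ with $s_l=\operatorname{sign}a_{ll}$. □

## 3 The mixture model and the weights

For each $n$ the observations $\mathbf X_1,\dots,\mathbf X_n\in\mathbb R^d$ are independent, and

$$
\mathsf P\{\mathbf X_j\in A\}=\sum_{m=1}^M p_j^mF_m(A).
$$

The concentrations $p_j^m\ge0$ are known, satisfy $\sum_m p_j^m=1$ and may depend on $n$. The component distributions $F_1,\dots,F_M$ are fixed and unknown. We write $\mathsf E_mf=\int f\,dF_m$.

Let $\mathbf p=(p_j^m)$ be the $n\times M$ matrix of concentrations and $\boldsymbol\Gamma_{;n}=\mathbf p^T\mathbf p$. The minimax weights of [7] form the $n\times M$ matrix $\mathbf w=(w_j^k)=\mathbf p\,\boldsymbol\Gamma_{;n}^{-1}$.

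The first three assumptions of [10, Theorem 3] are the following.

(i) $\int|\mathbf x|^4F_m(d\mathbf x)<\infty$ for all $m$.

(ii) $n^{-1}\boldsymbol\Gamma_{;n}$ converges to a nonsingular matrix $\boldsymbol\Gamma_\infty$.

(iii) For all $k,r,m,m'$ there exists the limit

$$
\langle\mathbf w^k\mathbf w^r\mathbf p^m\mathbf p^{m'}\rangle=\lim_{n\to\infty}n\sum_{j=1}^n w_j^kw_j^rp_j^mp_j^{m'}.
$$

Summation over $m'$ shows that $\langle\mathbf w^k\mathbf w^r\mathbf p^m\rangle=\lim_n n\sum_jw_j^kw_j^rp_j^m$ also exists.

By (ii) the weights are defined for large $n$, and

$$
\mathbf w^T\mathbf p=\mathbf I,\qquad \max_{j,k}|w_j^k|=O(n^{-1}). \tag{3}
$$

The bound holds because each row of $n\mathbf w$ is a probability vector multiplied by $(n^{-1}\boldsymbol\Gamma_{;n})^{-1}$, and this matrix converges.

## 4 Asymptotics of covariance estimators

For a Borel function $f$ on $\mathbb R^d$, with vector or matrix values, put

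$$
G_{k;n}(f)=\sqrt n\Big(\sum_{j=1}^n w_j^kf(\mathbf X_j)-\mathsf E_kf\Big).
$$

**Lemma 2.** Assume (ii) and (iii). Let $f:\mathbb R^d\to\mathbb R^q$ satisfy $\mathsf E_m|f|^2<\infty$ for all $m$. Then $G_{1;n}(f),\dots,G_{M;n}(f)$ converge weakly and jointly to zero mean, jointly Gaussian vectors $G_1,\dots,G_M$ with

$$
\mathsf E\,G_kG_r^T=\sum_{m}\langle\mathbf w^k\mathbf w^r\mathbf p^m\rangle\,\mathsf E_m[ff^T]
-\sum_{m,m'}\langle\mathbf w^k\mathbf w^r\mathbf p^m\mathbf p^{m'}\rangle\,\mathsf E_mf\,(\mathsf E_{m'}f)^T. \tag{4}
$$

**Proof.** Since $\mathbf w^T\mathbf p=\mathbf I$, each $G_{k;n}(f)$ has zero mean. By independence,

$$
\mathsf E\,G_{k;n}(f)G_{r;n}(f)^T=n\sum_jw_j^kw_j^r\operatorname{Cov}f(\mathbf X_j),
$$

which tends to (4) by (iii).

Fix $\mathbf b_1,\dots,\mathbf b_M\in\mathbb R^q$. Then

$$
T_n=\sum_k\mathbf b_k^TG_{k;n}(f)=\sum_j(Y_j-\mathsf EY_j),\qquad Y_j=\mathbf a_j^Tf(\mathbf X_j),
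$$

where $\mathbf a_j=\sqrt n\sum_kw_j^k\mathbf b_k$. By (3), $\max_j|\mathbf a_j|=O(n^{-1/2})$.

Let $\varphi_m$ be the characteristic function of $f$ under $F_m$, so that $\mathsf Ee^{\mathrm iY_j}=\sum_mp_j^m\varphi_m(\mathbf a_j)$. The $M$ functions $\varphi_m$ are twice continuously differentiable and do not depend on $j$ or $n$. Expanding them at zero we get, uniformly in $j$,

$$
\mathsf Ee^{\mathrm iY_j}=1+\mathrm i\,\mathsf EY_j-\tfrac12\mathsf EY_j^2+o(n^{-1})
=\exp\big\{\mathrm i\,\mathsf EY_j-\tfrac12\operatorname{Var}Y_j+o(n^{-1})\big\}.
$$

The last step uses $\log(1+z)=z-z^2/2+O(|z|^3)$ and the uniform bound $(\mathsf EY_j)^2\le\mathsf EY_j^2=O(n^{-1})$. Multiplication over $j$ gives

$$
\mathsf Ee^{\mathrm iT_n}=\exp\{-\tfrac12\operatorname{Var}T_n+o(1)\}.
$$

As the covariances converge to (4), Lévy's continuity theorem completes the proof. □

Let $\boldsymbol\mu_k$ and $\mathbf C_k$ be the mean and the covariance matrix of $F_k$. Their estimators are

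$$
\hat{\boldsymbol\mu}_{k;n}=\sum_jw_j^k\mathbf X_j,\qquad
\hat{\mathbf C}_{k;n}=\sum_jw_j^k\mathbf X_j\mathbf X_j^T-\hat{\boldsymbol\mu}_{k;n}\hat{\boldsymbol\mu}_{k;n}^T.
$$

Put $\eta_k(\mathbf x)=\mathbf x\mathbf x^T-\mathbf x\boldsymbol\mu_k^T-\boldsymbol\mu_k\mathbf x^T$.

**Theorem 1.** Assume (i)–(iii). Then, jointly for $k=1,\dots,M$,

$$
\sqrt n(\hat{\mathbf C}_{k;n}-\mathbf C_k)\xrightarrow{\mathrm W}\mathbf Z_k .
$$

Here the $\mathbf Z_k$ are symmetric matrices with zero mean, jointly Gaussian entries, and

$$
\begin{aligned}
\mathsf E\,Z_k^{i_1i_2}Z_r^{i_3i_4}={}&\sum_m\langle\mathbf w^k\mathbf w^r\mathbf p^m\rangle\,\mathsf E_m[\eta_k^{i_1i_2}\eta_r^{i_3i_4}]\\
&-\sum_{m,m'}\langle\mathbf w^k\mathbf w^r\mathbf p^m\mathbf p^{m'}\rangle\,\mathsf E_m[\eta_k^{i_1i_2}]\,\mathsf E_{m'}[\eta_r^{i_3i_4}].
\end{aligned}
$$

This is the covariance $V(i_1,i_2,i_3,i_4;k,r)$ of [10, (10)].

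**Proof.** Let $\boldsymbol\Delta=\hat{\boldsymbol\mu}_{k;n}-\boldsymbol\mu_k$. Substituting $\hat{\boldsymbol\mu}_{k;n}=\boldsymbol\mu_k+\boldsymbol\Delta$ into $\hat{\mathbf C}_{k;n}$ gives

$$
\sqrt n(\hat{\mathbf C}_{k;n}-\mathbf C_k)=G_{k;n}(\eta_k)-\sqrt n\,\boldsymbol\Delta\boldsymbol\Delta^T.
$$

Apply Lemma 2 to the function $f(\mathbf x)$ that lists the entries of $\mathbf x,\eta_1(\mathbf x),\dots,\eta_M(\mathbf x)$. It is square integrable by (i). We obtain $\boldsymbol\Delta=O_P(n^{-1/2})$ and the joint convergence of $G_{k;n}(\eta_k)$ to $\mathbf Z_k$. It remains to use Slutsky's lemma. □

## 5 Asymptotics of principal components

Let $\lambda(l;k)$ and $\hat\lambda_{;n}(l;k)$ be the $l$-th largest eigenvalues of $\mathbf C_k$ and $\hat{\mathbf C}_{k;n}$. Let $\mathbf v(l;k)$ and $\hat{\mathbf v}_{;n}(l;k)$ be corresponding orthonormal eigenvectors, chosen measurably if the estimated eigenvalues have ties.

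The signs are fixed as in [10], by means of a sequence $\varepsilon_n>0$. Put $D_i(\mathbf x)=\max_r|x^r|-|x^i|$ and

$$
i_0=\min\{i:D_i(\mathbf v(l;k))=0\},\qquad
\hat i_0=\min\{i:D_i(\hat{\mathbf v}_{;n}(l;k))\le\varepsilon_n\}.
$$

One requires $v^{i_0}(l;k)>0$ and $\hat v_{;n}^{\hat i_0}(l;k)>0$. The latter is possible whenever $\varepsilon_n<d^{-1/2}$.

**Theorem 2.** Let $K\subseteq\{1,\dots,M\}$. Assume (i)–(iii) and the following.

(iv) For each $k\in K$ the matrix $\mathbf C_k$ has $d$ different eigenvalues.

(v) $\varepsilon_n\to0$ and $\sqrt n\,\varepsilon_n\to\infty$.

Then, with $\mathbf Z_k$ from Theorem 1,

$$
\sqrt n\big(\hat\lambda_{;n}(l;k)-\lambda(l;k)\big)\xrightarrow{\mathrm W}\mathbf v(l;k)^T\mathbf Z_k\mathbf v(l;k), \tag{5}
$$

$$
\sqrt n\big(\hat{\mathbf v}_{;n}(l;k)-\mathbf v(l;k)\big)\xrightarrow{\mathrm W}(\lambda(l;k)\mathbf I-\mathbf C_k)^+\mathbf Z_k\mathbf v(l;k). \tag{6}
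$$

The convergence is joint in (5) and (6), over all $l=1,\dots,d$ and $k\in K$.

**Remark.** Formula (15) of [10] has $(\mathbf C_k-\lambda(l;k)\mathbf I)^+$ in place of $(\lambda(l;k)\mathbf I-\mathbf C_k)^+$. The families $(\mathbf Z_k)$ and $(-\mathbf Z_k)$ have the same distribution. So Theorem 2 yields both limits of [10, Theorem 3] exactly as printed, each of them jointly in $l$ and $k$. The remark following that theorem also asserts convergence of eigenvalues and eigenvectors together. For this the sign in (6) is needed: with the printed sign the assertion can fail, as the Appendix shows.

**Proof.** Fix $l$ and $k\in K$ and omit them from the notation. Put $\mathbf H=\hat{\mathbf C}_{;n}-\mathbf C$. By Theorem 1, $\|\mathbf H\|=O_P(n^{-1/2})$. So Lemma 1 applies with probability tending to one and gives, for some random sign $s$,

$$
\hat\lambda_{;n}-\lambda=\mathbf v^T\mathbf H\mathbf v+O_P(n^{-1}),\qquad
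s\hat{\mathbf v}_{;n}-\mathbf v=(\lambda\mathbf I-\mathbf C)^+\mathbf H\mathbf v+O_P(n^{-1}). \tag{7}
$$

Let us show that $\mathsf P\{s=1\}\to1$. The functions $D_i$ are even and Lipschitz, so by (7) and (v)

$$
D_i(\hat{\mathbf v}_{;n})=D_i(\mathbf v)+O_P(n^{-1/2})=D_i(\mathbf v)+o_P(\varepsilon_n).
$$

Since $\varepsilon_n\to0$, with probability tending to one the inequality $D_i(\hat{\mathbf v}_{;n})\le\varepsilon_n$ holds exactly for those $i$ with $D_i(\mathbf v)=0$. On this event $\hat i_0=i_0$, and so $\hat v_{;n}^{i_0}>0$. But $s\hat v_{;n}^{i_0}\to v^{i_0}>0$ in probability. Hence $\mathsf P\{s=1\}\to1$, and $s$ can be dropped from (7).

Thus, up to $o_P(1)$, the whole collection of left-hand sides in (5)–(6) is a fixed linear function of the matrices $\sqrt n(\hat{\mathbf C}_{k;n}-\mathbf C_k)$, $k\in K$. Theorem 1 and Slutsky's lemma give the joint convergence. □

## 6 Discussion

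The proof requires no preliminary consistency result for the eigenvalues or eigenvectors, since consistency and the expansions follow together from (2). We add two comments.

1. The counting step in Lemma 1 uses simplicity of the whole spectrum, which is assumption (iv). The lemma in [5] needs only one simple eigenvalue and has explicit constants. The present argument also covers a single simple $\lambda_l$ if Weyl's inequality $|\tilde\lambda_i-\lambda_i|\le h$ is admitted. For small $h$ this inequality keeps $\tilde\lambda_i$, $i\ne l$, away from $\theta_l$, and (2) gives (1) for that $l$ as before.

2. The sign correction changes only the cross-covariances between eigenvalue and eigenvector estimators. The confidence intervals of [10, Section 6] are not affected.

## A Appendix

Here we show that the joint limit in (5)–(6) depends on the sign in (6).

Take $M=1$ and $d=2$, so that $p_j^1=1$ and $w_j^1=1/n$. Let $F_1$ be uniform on the four points $\pm(4,1)^T$, $\pm(2,-2)^T$, and let $\varepsilon_n=n^{-1/4}$. Then

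$$
\boldsymbol\mu_1=0,\qquad \mathbf C_1=\operatorname{diag}(10,\,5/2),\qquad \mathbf v(1;1)=(1,0)^T,
$$

and (i)–(v) hold.

The pair $\big((X_j^1)^2-10,\;X_j^1X_j^2\big)$ takes the values $\pm(6,4)$ with equal probabilities. Therefore $(Z_1^{11},Z_1^{21})=(6\xi,4\xi)$ with $\xi\sim N(0,1)$. Since $(10\,\mathbf I-\mathbf C_1)^+=\operatorname{diag}(0,2/15)$, Theorem 2 gives, for the leading eigenvalue and the second coordinate of its eigenvector,

$$
\sqrt n\big(\hat\lambda_{;n}(1;1)-10,\ \hat v^2_{;n}(1;1)\big)\xrightarrow{\mathrm W}\big(6\xi,\ \tfrac{8}{15}\xi\big).
$$

The opposite sign would give $(6\xi,-\tfrac8{15}\xi)$. These distributions are different, as their correlations are $+1$ and $-1$.
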